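# A Short Proof of the Laurent–Poljak Theorem on Faces of the Set of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent and Poljak determined the possible dimensions of the faces, and of the polyhedral faces, of the set $\mathcal E_{n\times n}$ of real correlation matrices. We give a short, self-contained proof of both parts of their result. All the required faces are obtained by truncating one list of linear equations, which is solved by taking first and second differences. The same argument determines the possible pairs (rank, dimension) for a polyhedral face. It also shows that every polyhedral face of maximum dimension is a simplex whose vertices are cut matrices.

*AMS Subject Classification:* 15B48, 52A20, 90C27.
*Keywords and Phrases:* correlation matrix, elliptope, face, rank, simplex, cut matrix.

## 1 Introduction

The **elliptope** $\mathcal E_{n\times n}$ consists of the $n\times n$ **correlation matrices**, that is, the real symmetric matrices $X\succeq 0$ with all diagonal entries equal to 1. Its members of rank one are the **cut matrices** $ff^T$, $f\in\{-1,1\}^n$. The **rank** of a face is the largest rank of its members. Throughout, faces are nonempty, and $n,r\ge1$ and $k\ge0$ are integers.

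The main result of Laurent and Poljak has the following two parts.

**THEOREM 1.1** [LP96, Theorem 3.2] *The elliptope $\mathcal E_{n\times n}$ has a face of rank $r$ and dimension $k$ if and only if*
$$\binom{r+1}{2}-n\le k\le\binom r2 .$$

**THEOREM 1.2** [LP96, Theorem 4.1 and Proposition 4.7] *The elliptope $\mathcal E_{n\times n}$ has a polyhedral face of dimension $k$ if and only if $\binom{k+1}{2}\le n-1$. Such a face can then be chosen to be a simplex with cut matrices as vertices. Moreover, every polyhedral face whose vertices are all cut matrices is a simplex.*

The original proof imports a description of the faces from [LP95] and a dimension formula from [LT94]. It then uses two unrelated constructions. For Theorem 1.1, it takes Gram matrices from [GPW90, LT94], whose associated rank one matrices have to be checked for linear independence. For Theorem 1.2, it first proves a criterion, in terms of Hadamard products, for cut matrices to span a face. It then restates the criterion for set systems and applies it to the stars of a graph.

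This criterion, now called Schur independence, is also the basis of later work on simplex faces [Tr18, KT21, BCN26]. Mayer [Ma19] proves an analogue of Theorem 1.2 for Hermitian Gram spectrahedra of binary forms.

We replace both constructions, and the criterion, by one list of $\binom{r+1}{2}$ linear equations in a symmetric $r\times r$ matrix. Its initial segments give faces of rank $r$ and of every admissible dimension. No separate check of independence is needed, because the full system is square and has a unique solution. The longest segments leave only diagonal solutions, so the corresponding faces are visibly simplices.

Several ingredients are old. Lemma 2.2 is the standard description of the faces of a spectrahedron [RG95, LT94, LP95]; we include its proof. The argument with a chain of faces in Section 4 is that of [LP96]. Diagonal coordinates are used to recognize polyhedral faces in [Ma19, Proposition 3.3]. Sign vectors with at most two negative entries are a classical tool for the cut polytope (see [DL97]). Our contribution is the single construction and the resulting shorter proof.

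Section 2 contains the two lemmas on which everything rests. Theorem 1.1 is proved in Section 3. In Section 4 we prove a version of Theorem 1.2 that also prescribes the rank, and we identify the polyhedral faces of maximum dimension.

## 2 Two basic facts

Let $\mathrm{SYM}_r$ be the space of real symmetric $r\times r$ matrices, and set
$$N:=\dim \mathrm{SYM}_r=\binom{r+1}{2}.$$
We write $e_1,\dots,e_r$ for the unit vectors of $\mathbb R^r$, $e$ for their sum, and $\operatorname{im}X$ for the column space of $X$.

### 2.1 Faces as linear systems

A convex subset $F$ of a convex set $K$ is a **face** if it contains the endpoints of every segment of $K$ whose relative interior meets $F$. A face of a face is again a face.

If $X\succeq0$, then $x^TXx=0$ holds exactly when $Xx=0$. Hence, for $X,Y\succeq0$ and $\alpha,\beta>0$, we have $\ker(\alpha X+\beta Y)=\ker X\cap\ker Y$. Taking orthogonal complements gives
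$$\operatorname{im}(\alpha X+\beta Y)=\operatorname{im}X+\operatorname{im}Y. \tag{2.1}$$

The **range** of a face $F$ of $\mathcal E_{n\times n}$ is the sum of the spaces $\operatorname{im}X$, $X\in F$. By (2.1), it equals $\operatorname{im}A$ for a suitable average $A$ of members of $F$. So its dimension is the rank of $F$.

Given an $n\times r$ matrix $W$ of rank $r$, with rows $w_1^T,\dots,w_n^T$, set
$$L(W):=\{R\in\mathrm{SYM}_r\mid w_i^TRw_i=1\ \text{ for } i=1,\dots,n\},$$
$$F_W:=\{WRW^T\mid R\in L(W),\ R\succeq0\}.$$

**LEMMA 2.2** *(i) If $L(W)$ contains a positive definite matrix, then $F_W$ is a face of $\mathcal E_{n\times n}$ of rank $r$ and dimension $\dim L(W)$.*

*(ii) If the columns of $W$ form a basis of the range of a face $F$, then $L(W)$ contains a positive definite matrix and $F=F_W$.*

PROOF. The map $\varphi(R):=WRW^T$ is a linear bijection from $\mathrm{SYM}_r$ onto the symmetric matrices with column space in $\operatorname{im}W$. Its inverse is $X\mapsto VXV^T$, where $VW=I$. Both maps preserve rank and positive semidefiniteness, and the $i$-th diagonal entry of $\varphi(R)$ is $w_i^TRw_i$. Therefore
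$$F_W=\{X\in\mathcal E_{n\times n}\mid \operatorname{im}X\subseteq\operatorname{im}W\}.$$

(i) By (2.1), this set is a face. If $R_0\in L(W)$ is positive definite, then $F_W$ contains the image under $\varphi$ of a neighbourhood of $R_0$ in $L(W)$. This gives its rank and dimension.

(ii) Clearly $F\subseteq F_W$. Choose $\varphi(R_0)\in F$ of rank $r$; then $R_0\in L(W)$ is positive definite. Let $R\in L(W)$ with $R\succeq0$. For small $\epsilon>0$, the matrix $R':=R_0+\epsilon(R_0-R)$ is also a positive semidefinite member of $L(W)$, and $R_0=(\epsilon R+R')/(1+\epsilon)$. Since $F$ is a face, $\varphi(R)\in F$. □

In particular, the smallest face containing a correlation matrix $A$ has the same rank as $A$. Also, a face is determined by its range. Hence *a face strictly contained in another one has smaller rank*.

### 2.2 One list of equations

Let $v_1,\dots,v_N\in\mathbb R^r$ be the following vectors, in this order:
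$$e;\qquad e-2e_i\ \ (i<r);\qquad e-2e_i-2e_j\ \ (i<j<r);\qquad \sqrt r\,e_i\ \ (i<r). \tag{2.3}$$
Each group is ordered lexicographically. The first three groups together contain $\binom r2+1$ vectors, all with entries $\pm1$, and the last group contains $r-1$ vectors. The first $r$ vectors of the list span $\mathbb R^r$. Set
$$L_m:=\{R\in\mathrm{SYM}_r\mid v_h^TRv_h=1\ \text{ for } h=1,\dots,m\}.$$

**LEMMA 2.4** *(i) For $0\le k\le r-1$, the set $L_{N-k}$ consists of the diagonal matrices of trace 1 whose first $r-1-k$ diagonal entries equal $1/r$.*

*(ii) For $1\le m\le N$, the set $L_m$ contains $\frac1rI$ and has dimension $N-m$.*

PROOF. (i) For $R\in\mathrm{SYM}_r$ and $q(x):=x^TRx$, we have
$$q(e)-q(e-2e_i)-q(e-2e_j)+q(e-2e_i-2e_j)=8R_{ij},$$
$$q(e)-q(e-2e_i)=4\sum_{j\ne i}R_{ij}.$$
Suppose that $q=1$ on the first three groups of (2.3). The first identity gives $R_{ij}=0$ for $i<j<r$, and the second then gives $R_{ir}=0$ for $i<r$. So $R$ is diagonal, with trace $q(e)=1$. Conversely, a diagonal matrix of trace 1 satisfies $q=1$ on every $\pm1$ vector. This settles the case $k=r-1$. The remaining equations read $R_{ii}=1/r$ for $i=1,\dots,r-1$, which gives the other cases.

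(ii) By (i), $L_N=\{\frac1rI\}$. A system of $N$ linear equations in $N$ unknowns with a unique solution is nonsingular. So its first $m$ equations are independent. □

## 3 Dimensions of faces

PROOF OF THEOREM 1.1. Let $F$ be a face of rank $r$ and dimension $k$. By Lemma 2.2, $k=\dim L(W)$, where the columns of $W$ form any basis of the range of $F$. As $L(W)$ is defined by $n$ equations in $N$ unknowns, $k\ge N-n$.

Multiplying $W$ on the right by the inverse of a nonsingular $r\times r$ submatrix, we may assume that $e_1^T,\dots,e_r^T$ are among its rows. Then every member of $L(W)$ has unit diagonal, so $k\le\binom r2$.

Conversely, let $k\ge0$ satisfy both inequalities, and set $m:=N-k$. Then $r\le m\le\min(n,N)$. Let $W$ be the $n\times r$ matrix with rows
$$v_1^T,\dots,v_m^T,\ \text{ followed by } n-m \text{ copies of } v_1^T. \tag{3.1}$$
It has rank $r$, and $L(W)=L_m$. By Lemmas 2.4 (ii) and 2.2 (i), $F_W$ is a face of rank $r$ and dimension $k$. □

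Let $k_n:=\lfloor(\sqrt{8n-7}-1)/2\rfloor$, the largest $k$ with $\binom{k+1}2\le n-1$. The inequalities of Theorem 1.1 force $r\le n$, and the lower one is vacuous for $r\le k_n$. We thus recover the lacunary spectrum of [LP96]: the face dimensions are the integers in
$$\Big[0,\binom{k_n}{2}\Big]\ \cup\ \bigcup_{r=k_n+1}^{n}\Big[\binom{r+1}{2}-n,\ \binom r2\Big].$$

## 4 Polyhedral faces

Since $\mathcal E_{n\times n}$ is bounded, its polyhedral faces are polytopes. We use two elementary properties of a $k$-dimensional polytope [Zi95]. It is the convex hull of its vertices, and each vertex is the first term of a chain of faces of dimensions $0,1,\dots,k$.

**THEOREM 4.1** *(i) The elliptope $\mathcal E_{n\times n}$ has a polyhedral face of rank $r$ and dimension $k$ if and only if*
$$\binom{r+1}{2}-n\le k\le r-1 .$$
*Such a face can then be chosen to be a simplex.*

*(ii) The vertices of a polyhedral face of rank $r$ and dimension $k$ are all cut matrices if and only if $k=r-1$. In that case the face is a simplex.*

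PROOF. Let $F$ be a polyhedral face of rank $r$ and dimension $k$, and let $X$ be a vertex of $F$. The rank increases at each step of a chain of faces $\{X\}=F_0\subsetneq\dots\subsetneq F_k=F$. Hence
$$r\ge k+\operatorname{rank}X\ge k+1. \tag{4.2}$$

(i) Necessity follows from (4.2) and Theorem 1.1. For sufficiency, note that $r-1\le\binom r2$, and take the face $F_W$ given by (3.1). By Lemma 2.4 (i), it is the image under the injective linear map $R\mapsto WRW^T$ of the simplex
$$\Big\{\operatorname{diag}\big(\tfrac1r,\dots,\tfrac1r,t_0,\dots,t_k\big)\ \Big|\ t_0,\dots,t_k\ge0,\ \ t_0+\dots+t_k=\tfrac{k+1}{r}\Big\}.$$

(ii) If $k=r-1$, then (4.2) shows that every vertex has rank one, so it is a cut matrix.

Conversely, suppose that all vertices of $F$ are cut matrices $ff^T$. These vectors $f$ span the range of $F$, so we may choose the columns of $W$ among them, with $F=F_W$. As $W$ has entries $\pm1$, the set $L(W)$ contains the affine space $D$ of diagonal matrices of trace 1. By (4.2),
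$$\dim D=r-1\ge k=\dim L(W).$$
So $L(W)=D$ and $k=r-1$. The positive semidefinite members of $D$ form a simplex, and therefore so does $F$. □

PROOF OF THEOREM 1.2. A polyhedral face of dimension $k$ has rank $r\ge k+1$. By Theorem 4.1 (i),
$$n\ge\binom{r+1}{2}-k\ge\binom{k+2}{2}-k=\binom{k+1}{2}+1 .$$
Conversely, if $n\ge\binom{k+1}{2}+1$, then Theorem 4.1 applies with $r=k+1$ and gives a $k$-dimensional simplex face with cut matrices as vertices. The last assertion is contained in Theorem 4.1 (ii). □

Keeping track of the rank also tells us when no other polyhedral faces occur.

**COROLLARY 4.3** *The elliptope $\mathcal E_{n\times n}$ has a polyhedral face of dimension $k$ with a vertex that is not a cut matrix if and only if $n\ge\binom{k+2}{2}+2$. In particular, every polyhedral face of the maximum dimension $k_n$ is a simplex whose vertices are cut matrices.*

PROOF. By Theorem 4.1, such a face exists exactly when $n\ge\binom{r+1}{2}-k$ for some $r\ge k+2$. This means $n\ge\binom{k+3}{2}-k=\binom{k+2}{2}+2$. The maximality of $k_n$ gives $n\le\binom{k_n+2}{2}$, and the second assertion follows from Theorem 4.1 (ii). □

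For $k=1$, this is the observation of [LP96] that edges with an endpoint other than a cut matrix first appear at $n=5$.

**EXAMPLE 4.4** For $r=3$, the list (2.3) reads
$$(1,1,1),\ \ (-1,1,1),\ \ (1,-1,1),\ \ (-1,-1,1),\ \ (\sqrt3,0,0),\ \ (0,\sqrt3,0).$$
The first three vectors give $\mathcal E_{3\times3}$ itself. The first four give a triangle of cut matrices in $\mathcal E_{4\times4}$. The first five give an edge of $\mathcal E_{5\times5}$ whose endpoints have rank two. All six give an extreme point of rank three in $\mathcal E_{6\times6}$. □

**REMARK 4.5** In the preprint version of [LP96, Proposition 4.7], a simplex with $r$ vertices is built from sets $S_1,\dots,S_r$, namely the stars of the complete graph $K_r$ with one common element added. The criterion requires the incidence vectors of the sets $S_h\Delta S_{h'}$ to be independent. As written, this fails for $r=2$, where $S_1=S_2$, and for $r=4$, where $S_1\Delta S_2=S_3\Delta S_4$. The statement of the proposition is unaffected, since the list (2.3) works for every $r$. □
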